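# A Short Proof of the Regret Bounds for Bandits with Side Observations in Social Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An agent repeatedly picks one of $M$ actions for every user of a social network, and each pick also reveals how the user's neighbors respond to that action. Buccapatnam, Eryilmaz, and Shroff showed that their $\epsilon$-greedy-LP policy has order-optimal regret on actions that are suboptimal for every user. This note gives a short, self-contained proof. 1) The lower bound on regret is derived from Jensen's inequality. 2) The upper bound is derived from a potential that shrinks in expectation with every observation. Exploration rounds are never counted, and no tail bound beyond Markov's inequality is used. 3) The original condition on the exploration parameter $c$, which forces $c>2$, is relaxed to $c>1+\sqrt{1-d^2}$, where $d$ is a lower bound on the gaps. The additive constant is explicit.**

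## I. Introduction

A recommender system in a social network can learn about several people from one recommendation, because it can ask the recipient's friends about the same item. Experiments on well-connected users are therefore worth more than experiments on isolated ones.

Buccapatnam, Eryilmaz, and Shroff [1] quantified this effect. Their main result concerns an action that is suboptimal for all users. Every uniformly good policy loses at least of order $\sum_i z_i^*\log t$ on such an action, where $\mathbf z^*$ is a minimum fractional dominating set of the network. An $\epsilon$-greedy policy that explores at user $i$ in proportion to $z_i^*$ loses at most this order. Their guarantee for the policy covers all other actions too, and it assumes that for some $\alpha>1$,

$$c>\max\left\{\frac{4\alpha(4\alpha-1)d^2}{3(\alpha-1)^2},\ 2\alpha\right\}. \tag{1}$$

The difficulty in analyzing this policy is that each sample mean has a random sample size that depends on past rewards. The usual approach first shows that the size is probably large, and then controls the mean at every possible size. We avoid both tasks by tracking a product with one factor per observation. This note contributes the following:

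- We prove the lower bounds of [1], with the same constants, by applying Jensen's inequality to a likelihood ratio.
- We prove the upper bound of [1], for every action, from a one-step recursion for the expected value of the product. This is the main simplification.
- We replace (1) by $c>1+\sqrt{1-d^2}$, so that $c=2$ always suffices. The resulting bound holds for each user and every horizon.

The separate analysis of a UCB policy in [1] plays no part in this result and is not revisited.

Section II fixes the model, and Section III compares our argument with earlier ones. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

## II. Model

We work in the model of [1], with users $\mathcal N=\{1,\dots,N\}$ and actions $\mathcal M=\{1,\dots,M\}$. The network is $G$, and $\mathcal N_i$ consists of user $i$ and her neighbors. Each pair $(i,a)$ has an unknown reward distribution $F_{ia}$ on $[0,1]$ with mean $\mu_{ia}$. Write

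$$\mu_i^*=\max_a\mu_{ia},\qquad \Delta_{ia}=\mu_i^*-\mu_{ia},\qquad \mathcal U_a=\{i:\Delta_{ia}>0\}.$$

In round $t=1,2,\dots$, a policy uses the history, and possibly randomization, to choose an action $\phi_v(t)$ for every user $v$. Each $v\in\mathcal N_i$ with $\phi_v(t)=a$ produces one fresh, independent draw from $F_{ia}$, which we call an *$(i,a)$-sample*. It is a reward if $v=i$ and a side observation otherwise.

Let $T_{va}(t)$ count the rounds $s\le t$ with $\phi_v(s)=a$. The number of $(i,a)$-samples after $t$ rounds is then

$$S_{ia}(t)=\sum_{v\in\mathcal N_i}T_{va}(t). \tag{2}$$

**Definition 1** *(Regret).* The regret due to action $a$ is $R_a(t)=\sum_{i\in\mathcal U_a}\Delta_{ia}\mathbb E[T_{ia}(t)]$. The total regret is $R(t)=\sum_aR_a(t)$.

Actions with $\mathcal U_a=\emptyset$ cause no regret and are left out of the bounds below.

**Definition 2** *(Uniformly good policy).* A policy is uniformly good if, on every instance, $R(t)=o(t^b)$ for all $b>0$.

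**Definition 3** *(Domination number).* A set of users dominates $G$ if it meets every $\mathcal N_i$. The least size of such a set is $\gamma(G)$. The network with no users has $\gamma=0$.

## III. Related Work

Side observations across actions were studied by Mannor and Shamir [2] and by Caron et al. [3]. The model with parallel users, the policy, and the linear programs below come from [1]. That paper sketches its proofs and defers the details to a technical report, which we have not consulted.

The standard analysis of $\epsilon$-greedy is that of Auer, Cesa-Bianchi, and Fischer [4, Theorem 3]. Buccapatnam et al. [5] adapt it to LP-based exploration, and Tracà, Rudin, and Yan [6] also follow it. It decomposes the error probability by sample size and splits the resulting sum at a cutoff. Large sizes are handled by Hoeffding's inequality and a geometric series. Small sizes are handled by Bernstein's inequality for the number of exploration rounds. Balancing the two parts introduces the auxiliary parameter $\alpha$ and a two-part condition like (1). Qi, Guo, and Zhu [7] can bound the exploration counts deterministically, but only because they study a different policy.

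Our proof has no decomposition by sample size and no cutoff, and it needs neither Hoeffding's nor Bernstein's inequality. Its ingredients are classical. Exponential weights go back to Chernoff [8], bounding an exponential by its chord to Hoeffding [9], and drift bounds for exponential potentials to work such as Hajek's [10]. What we add is to place the exploration coins and the rewards in the same one-step expectation. We have not found this argument for $\epsilon$-greedy in the literature.

The lower bound in [1] adapts the change of measure of Lai and Robbins [11]. The shortest earlier proof of the Lai–Robbins bound that we know is due to Garivier, Ménard, and Stoltz [12]. It combines the chain rule, a data-processing lemma, and an estimate for the binary divergence. We borrow their idea of testing with a play count instead of an event. We replace their last two steps by concavity of the logarithm, as in the easy half of the Donsker–Varadhan formula [13]. The saving here is modest. The two linear programming steps follow the sketches in [1].

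## IV. Main Results

We prove the lower bound first and then analyze the policy. Statements carry the same numbers as their counterparts in [1].

### A. Lower Bound

For the lower bound only, each $F_{ia}$ has a density $f(\cdot\,;\theta_{ia})$ with $\theta_{ia}\in\Theta$. Let $\mu(\theta)$ denote the mean and $D(\theta\|\sigma)$ the Kullback–Leibler divergence. Let $\theta_i^*$ be the parameter of an optimal action of user $i$, and put $D_{ia}=D(\theta_{ia}\|\theta_i^*)$. The assumptions are those of [1].

**Assumption 1.** If $\mu(\sigma)>\mu(\theta)$, then $0<D(\theta\|\sigma)<\infty$.

**Assumption 2.** If $\mu(\sigma)>\mu(\theta)$, then $D(\theta\|\theta')\to D(\theta\|\sigma)$ as $\mu(\theta')\downarrow\mu(\sigma)$.

**Assumption 3.** For every $\sigma\in\Theta$ and $\eta>0$, some $\theta'\in\Theta$ has $\mu(\sigma)<\mu(\theta')<\mu(\sigma)+\eta$.

**Proposition 1.** Under Assumptions 1–3, every uniformly good policy satisfies, for all $a$ and all $i\in\mathcal U_a$,

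$$\liminf_{t\to\infty}\frac{\mathbb E[S_{ia}(t)]}{\log t}\ge\frac1{D_{ia}}.$$

*Proof:* Take $\theta'$ with $\mu(\theta')>\mu_i^*$, and let $\mathbb E'$ refer to the instance in which only $\theta_{ia}$ is changed, to $\theta'$. Let $\Lambda$ be the product of $f(X;\theta')/f(X;\theta_{ia})$ over the $(i,a)$-samples $X$ of the first $t$ rounds. The decision to take a sample precedes its draw, so

$$\mathbb E[\log\Lambda]=-D(\theta_{ia}\|\theta')\,\mathbb E[S_{ia}(t)].$$

Put $Z=1+t-T_{ia}(t)$. Since $\Lambda$ is the likelihood ratio of the history and $Z>0$, we have $\mathbb E'[Z]\ge\mathbb E[\Lambda Z]$. Apply Jensen's inequality, and then bound $\log Z$ below by the chord of the logarithm on $[1,1+t]$:

$$\begin{aligned}
\log\mathbb E'[Z]&\ge\mathbb E[\log Z]+\mathbb E[\log\Lambda]\\
&\ge\Big(1-\frac{\mathbb E[T_{ia}(t)]}{t}\Big)\log(1+t)-D(\theta_{ia}\|\theta')\,\mathbb E[S_{ia}(t)].
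\end{aligned}$$

For user $i$, action $a$ is suboptimal in the original instance and uniquely optimal in the changed one. Uniform goodness therefore gives $\mathbb E[T_{ia}(t)]=o(t)$ and $\log\mathbb E'[Z]=o(\log t)$. Hence the lower limit is at least $1/D(\theta_{ia}\|\theta')$. Let $\mu(\theta')\downarrow\mu_i^*$, using Assumptions 2 and 3. ∎

By (2), these sampling requirements are covering constraints on the play counts.

**Corollary 1.** Let $c_a$ be the value of the linear program

$$P_1:\quad\min_{\mathbf w\in[0,\infty)^N}\ \sum_{i\in\mathcal U_a}w_i\quad\text{subject to}\quad\sum_{v\in\mathcal N_i}w_v\ge\frac1{D_{ia}}\quad(i\in\mathcal U_a).$$

Under the hypotheses of Proposition 1,

$$\liminf_{t\to\infty}\frac{R_a(t)}{\log t}\ge c_a\min_{i\in\mathcal U_a}\Delta_{ia},\qquad\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge\sum_ac_a\min_{i\in\mathcal U_a}\Delta_{ia}.$$

*Proof:* Fix $\rho\in(0,1)$. By (2) and Proposition 1, the vector $w_v=\mathbb E[T_{va}(t)]/(\rho\log t)$ is feasible for all large $t$. Thus $\sum_{i\in\mathcal U_a}\mathbb E[T_{ia}(t)]\ge\rho c_a\log t$. Letting $\rho\uparrow1$ gives the first claim, and summing over $a$ gives the second. ∎

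The role of the network is isolated by a second program,

$$P_2:\quad\min_{\mathbf z\in[0,\infty)^N}\ \sum_{i\in\mathcal N}z_i\quad\text{subject to}\quad\sum_{v\in\mathcal N_i}z_v\ge1\quad(i\in\mathcal N).$$

Let $\mathbf z^*$ be an optimal solution. Truncating coordinates at $1$ preserves feasibility, so $z_i^*\le1$. Indicators of dominating sets are feasible, so $\sum_iz_i^*\le\gamma(G)$.

**Proposition 2.** Let $G'$ be the subnetwork induced by the users $i$ with $\mathcal N_i\not\subseteq\mathcal U_a$, that is, the users for whom $a$ is optimal and their neighbors. Then

$$c_a\ge\frac{\sum_iz_i^*-\gamma(G')}{\max_{i\in\mathcal U_a}D_{ia}}.$$

*Proof:* Take an optimal solution of $P_1$, set its coordinates outside $\mathcal U_a$ to zero, and multiply it by $\max_{i\in\mathcal U_a}D_{ia}$. The result satisfies the $i$th constraint of $P_2$ whenever $\mathcal N_i\subseteq\mathcal U_a$. Adding the indicator of a minimum dominating set of $G'$ satisfies the other constraints. Hence $\sum_iz_i^*\le c_a\max_{i\in\mathcal U_a}D_{ia}+\gamma(G')$. ∎

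### B. The $\epsilon$-greedy-LP Policy

Here the $F_{ia}$ are arbitrary distributions on $[0,1]$. Let $\bar x_{ia}(t)$ be the mean of the $(i,a)$-samples collected before round $t$, with any default value if there are none. The *greedy action* of user $i$ maximizes $\bar x_{ia}(t)$. Ties are broken by a fixed rule or by independent coins.

> **Algorithm 1** ($\epsilon$-greedy-LP [1]). The inputs are $c>0$, $d\in(0,1)$, and $\mathbf z^*$. In round $t$, independently for each user $i$:
>
> 1. Set $\epsilon_i(t)=z_i^*\min\{1,\ cM/(d^2t)\}$.
> 2. Play a uniformly random action with probability $\epsilon_i(t)$. Otherwise play the greedy action.
>
> All sample means are updated at the end of the round.

Define

$$q=\sqrt{1-d^2},\qquad\beta=\frac{(1-q)c}{d^2}=\frac c{1+q},\qquad t_0=\Big\lceil\frac{cM}{d^2}\Big\rceil.$$

**Proposition 3.** Suppose that every positive gap $\Delta_{ia}$ is at least $d$, and that $c>1+\sqrt{1-d^2}$, so that $\beta>1$. Then, under Algorithm 1, for all $a$, all $i\in\mathcal U_a$, and all $t\ge1$,

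$$\mathbb E[T_{ia}(t)]\le\frac{c\,z_i^*}{d^2}(1+\log t)+\frac{2\beta t_0}{\beta-1}. \tag{3}$$

In particular,

$$R_a(t)\le\Big(\frac c{d^2}\max_{i\in\mathcal U_a}\Delta_{ia}\sum_{i\in\mathcal U_a}z_i^*\Big)\log t+O(1). \tag{4}$$

Inequality (4) is the bound of [1]. Since (1) implies $c>2$, every parameter choice allowed there is covered.

*Proof:* Let $b$ be an optimal action of user $i$, and let $X\sim F_{ia}$ and $Y\sim F_{ib}$.

*Step 1: the weights.* Put $r=(1+d)/(1-d)>1$. For $x\in[0,1]$,

$$(1-d)\,r^{x}\le1-d+2dx,\qquad(1+d)\,r^{-x}\le1+d-2dx,$$

because the left sides are convex and equality holds at $0$ and $1$. Take expectations, multiply, and use the AM–GM inequality:

$$q^2\,\mathbb E[r^X]\,\mathbb E[r^{-Y}]\le(1-d+2d\mu_{ia})(1+d-2d\mu_i^*)\le(1-d\Delta_{ia})^2\le q^4.$$

Defining $m$ by $r^m=\mathbb E[r^X]/q$, we obtain

$$\mathbb E[r^{X-m}]=q,\qquad\mathbb E[r^{m-Y}]\le q. \tag{5}$$

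*Step 2: the potentials.* Using the samples collected before round $t$, set

$$W_a(t)=\prod_{(i,a)\text{-samples }x}r^{x-m},\qquad W_b(t)=\prod_{(i,b)\text{-samples }y}r^{m-y}.$$

Empty products equal $1$. If both products are below $1$, then both actions have been sampled and $\bar x_{ia}(t)<m<\bar x_{ib}(t)$, so $a$ is not greedy. Markov's inequality therefore gives

$$\mathbb P(\phi_i(t)=a)\le\frac{c\,z_i^*}{d^2t}+\mathbb E[W_a(t)]+\mathbb E[W_b(t)], \tag{6}$$

where the first term bounds the probability of choosing $a$ by exploration.

*Step 3: their decay.* Fix $k\in\{a,b\}$ and condition on the history $\mathcal H_t$ before round $t$. Each $v\in\mathcal N_i$ independently plays $k$ with some probability $p_v\ge\epsilon_v(t)/M$. If she does, then by (5) she multiplies $W_k$ by a fresh factor of mean at most $q$. Thus

$$\mathbb E[W_k(t+1)\mid\mathcal H_t]\le W_k(t)\prod_{v\in\mathcal N_i}\big(1-(1-q)p_v\big)\le W_k(t)\exp\Big(-(1-q)\sum_{v\in\mathcal N_i}p_v\Big).$$

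The exponential is always at most $1$. For $t\ge t_0$ it is at most $e^{-\beta/t}$, since the constraint of $P_2$ gives $\sum_{v\in\mathcal N_i}p_v\ge c/(d^2t)$. Starting from $W_k(1)=1$, and using $\sum_{s=t_0}^{t-1}1/s\ge\log(t/t_0)$, we get

$$\mathbb E[W_k(t)]\le\min\{1,(t_0/t)^\beta\}.$$

The right side is nonincreasing, so its sum over $t\ge1$ is at most its integral over $(0,\infty)$, which is $\beta t_0/(\beta-1)$. Summing (6) over rounds proves (3). Multiplying by $\Delta_{ia}$ and summing over $i\in\mathcal U_a$ proves (4). ∎

The two bounds combine to give the optimality statement of [1].

**Corollary 2.** Let $\mathcal U_a=\mathcal N$. Under the hypotheses of Proposition 3, the $\epsilon$-greedy-LP policy satisfies

$$\limsup_{t\to\infty}\frac{R_a(t)}{\log t}\le\frac{c\max_i\Delta_{ia}}{d^2}\sum_iz_i^*\le\frac c{d^2}\,\gamma(G).$$

Under Assumptions 1–3, every uniformly good policy satisfies

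$$\liminf_{t\to\infty}\frac{R_a(t)}{\log t}\ge\frac{\min_i\Delta_{ia}}{\max_iD_{ia}}\sum_iz_i^*.$$

The two coefficients of $\sum_iz_i^*$ do not depend on the edges of the network.

*Proof:* The first claim follows from (4) and $\sum_iz_i^*\le\gamma(G)$. The second follows from Corollary 1 and Proposition 2, since $G'$ has no users. ∎

## V. Case Studies

The first example illustrates the per-user bound (3). The second shows that some condition on $c$ is necessary.

**Case Study 1** *(A star).* An optimal $\mathbf z^*$ puts weight $1$ on the center and $0$ on the leaves. Take $c=4$, so that $\beta\ge2$. By (3), each leaf is given each of her suboptimal actions at most $4\lceil4M/d^2\rceil$ times in expectation over the infinite horizon, regardless of $N$. Only the center contributes to the logarithmic term.

**Case Study 2** *(Too little exploration).* Take one user, two actions, and $0<\eta<(1-d)/2$. Action 1 pays a Bernoulli reward of mean $1-\eta$, and action 2 always pays $\eta$. The gap then exceeds $d$.

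With positive probability, round 1 plays action 1 and receives $0$, and round 2 plays action 2. Action 2 then stays greedy until action 1 is explored. The conditional probability that this exploration has not occurred by round $t$ is

$$\prod_{s=3}^t\Big(1-\min\Big\{\frac12,\frac c{d^2s}\Big\}\Big)=\Theta\big(t^{-c/d^2}\big).$$

Hence $R(t)=\Omega(t^{1-c/d^2})$, and (4) fails whenever $c<d^2$. Both $d^2$ and our threshold $1+\sqrt{1-d^2}$ tend to $1$ as $d\to1$, so the threshold is sharp in that limit.

## VI. Conclusion and Future Work

The guarantee for $\epsilon$-greedy-LP rests on two facts. A greedy mistake forces one of two products to be at least $1$. Each observation shrinks the corresponding product by a fixed factor in expectation, whichever neighbor supplied it and for whatever reason. The network enters only through the constraint of $P_2$, which keeps observations arriving often enough. Two questions lie outside this note.

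*The exact threshold:* For fixed $d$, Proposition 3 and Case Study 2 place the critical value of $c$ between $d^2$ and $1+\sqrt{1-d^2}$. We have not determined it.

*Adaptive exploration:* The recursion in Step 3 allows the probabilities $p_v$ to depend on the history. It may therefore help in analyzing the adaptive versions of the policy proposed in [1].

## References

[1] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff, "Multi-armed bandits in the presence of side observations in social networks," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[2] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," in *NIPS*, 2011, pp. 684–692.

[3] S. Caron, B. Kveton, M. Lelarge, and S. Bhagat, "Leveraging side observations in stochastic bandits," in *UAI*, 2012.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

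[5] S. Buccapatnam, F. Liu, A. Eryilmaz, and N. B. Shroff, "Reward maximization under uncertainty: Leveraging side-observations on networks," *Journal of Machine Learning Research*, vol. 18, no. 216, pp. 1–34, 2018.

[6] S. Tracà, C. Rudin, and W. Yan, "Regulating greed over time in multi-armed bandits," arXiv:1505.05629.

[7] H. Qi, F. Guo, and L. Zhu, "Forced exploration in bandit problems," arXiv:2312.07285.

[8] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, vol. 23, pp. 493–507, 1952.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, pp. 502–525, 1982.

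[11] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, pp. 4–22, 1985.

[12] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, pp. 377–399, 2019.

[13] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time. IV," *Communications on Pure and Applied Mathematics*, vol. 36, pp. 183–212, 1983.
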